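# The Query Complexity of Mathematical Programming under Convexity at the Solution Alone

Claude

*Autonomous unpublished manuscript*

We consider programs in $n\ge2$ variables whose objective and constraint violation are convex only at an unknown solution. Apart from this they are merely Borel measurable and bounded above on a ball surrounding it. Normalize the data and put $N=n\log(1/\varepsilon)$. For $\varepsilon\le 1/(2n)$ we give a randomized method which only compares function values and which, with probability at least $1/2$, finds an $\varepsilon$-feasible, $\varepsilon$-optimal point after $O(N^3\log^2N)$ evaluations. We then show that, for $n\ge6$ and $\varepsilon$ below a fixed negative power of $n$, every randomized method needs $\Omega(N^3)$ evaluations. This remains true for unconstrained $C^\infty$ objectives, with no bound assumed on the derivatives, even if all derivatives are supplied. In this range the complexity is therefore, up to logarithmic factors, the cube of the classical bound $N$ for convex programs.

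## 1. Introduction

Convexity serves two purposes in mathematical programming. It turns necessary optimality criteria into global ones, and it allows a solution to be computed.

Consider the problem

$$\mathrm P:\quad \text{minimize } \{f(x): x\in X,\ g(x)\in \operatorname{Cl}C,\ h(x)=0\},$$

where $C$ is a convex cone. Bazaraa and Goode [1], using a notion of Mangasarian [2], showed that for the first purpose convexity is needed at one point only. Suppose that $X$ is convex with nonempty interior, $C$ is open, $h$ is linear, and $f$ and $g$ are differentiable and convex at a solution $\bar x$. Then the Fritz John lagrangian has a saddle point. Here we determine what convexity at $\bar x$ is worth for the second purpose.

Let $L=\log(1/\varepsilon)$. A bounded convex program can be solved to relative accuracy $\varepsilon$ with $O(nL)$ evaluations of functions and subgradients; see Nemirovski and Yudin [3]. A convex function can be minimized from $n^2L$ of its values, up to logarithmic factors; see Protasov [4].

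Functions convex at a minimizer are now called star-convex. Under smoothness bounds, Nesterov and Polyak [5] and Hinder, Sidford, and Sohoni [6] obtained rates polynomial in $1/\varepsilon$. For related variational inequalities and minimax problems see [7, 8]. The closest work is that of Lee and Valiant [9]. They proved that a measurable star-convex function, bounded on a suitable ball, can be minimized with a number of evaluations polynomial in $n$ and $L$. They also gave examples in which gradients are uninformative. To our knowledge the correct polynomial was not known, nor was any lower bound beyond those for convex functions.

In Section 2 we describe a method for problem P which uses $O((nL)^3\log^2(nL))$ evaluations when the data are normalized and $\varepsilon\le1/(2n)$. The proof is given in Section 3. The method computes no cutting planes. Each comparison of two points supplies a quadratic inequality which the solution satisfies on average, and these inequalities are added to the equation of an ellipsoid.

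In Section 4 we show that the exponent three is the best possible, in $n$ and $L$ simultaneously, provided that $n\ge6$ and $L$ exceeds a fixed multiple of $\log n$. The main tool is Hardy's inequality, applied to a posterior density. It follows that, in the absence of bounds on the derivatives, full Taylor expansions are essentially no more useful in the worst case than comparisons.

## 2. The Main Result

We write $|x|$ for the Euclidean norm, $x^\top$ for the transpose, and $B=\{x\in\mathbb R^n:|x|\le2\}$. Probability and expectation are denoted by $\mathbb P$ and $\mathbb E$. Constants implied by $O(\cdot)$ are absolute unless the contrary is stated. Throughout, $n\ge2$, $0<\varepsilon\le1/(2n)$, and $L=\log(1/\varepsilon)$.

A real function $f$ on a convex set is *convex at $\bar x$* if

$$f(\bar x+\lambda(x-\bar x))\le(1-\lambda)f(\bar x)+\lambda f(x)$$

for every $x$ in the set and every $\lambda\in(0,1)$. A vector function $g$ is *$C$-convex at $\bar x$* if the left side minus the right side, with $g$ in place of $f$, lies in $\operatorname{Cl}C$. This is the sign convention used in the proof of Theorem 2 of [1].

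The constraints of P may be collected in the single function

$$p(x)=\max\{\operatorname{dist}(x,X),\ \operatorname{dist}(g(x),C),\ |h(x)|\}.$$

Suppose that $\bar x$ is feasible, $X$ is closed and star-shaped about $\bar x$, $g$ is $C$-convex at $\bar x$, and $h$ is affine. Then each of the three terms at $\bar x+\lambda(x-\bar x)$ is at most $\lambda$ times its value at $x$. Hence $p$ is convex at $\bar x$, and it suffices to treat the following class.

**DEFINITION.** An *admissible problem* is a pair of Borel functions $f:B\to\mathbb R$ and $p:B\to[0,1]$ for which there is a point $\bar x$, with $|\bar x|\le1$, such that

(i) $\bar x$ solves the problem: minimize $\{f(x):p(x)=0\}$;

(ii) $f$ and $p$ are convex at $\bar x$; and

(iii) $f\le f(\bar x)+1$ on $B$.

An *$\varepsilon$-solution* is a point $x\in B$ with $p(x)\le\varepsilon$ and $f(x)\le f(\bar x)+\varepsilon$.

We rank the points of $\mathbb R^n$ by a rule of the kind used by Deb [10]. Best are the points of $B$ with $p\le\varepsilon$, ordered by $f$. Next come the other points of $B$, ordered by $p$. Last come the points outside $B$, ordered by their norms. Within each group smaller values are better. The next proposition is the only place in the proof of the upper bound where convexity is used.

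**PROPOSITION.** *For an admissible problem put $\phi(x)=-\infty$ if $x$ is an $\varepsilon$-solution, and otherwise put*

$$\phi(x)=\begin{cases}\log(f(x)-f(\bar x)),&x\in B,\ p(x)\le\varepsilon,\\ L+\log p(x),&x\in B,\ p(x)>\varepsilon,\\ L+\log(|x|-1),&x\notin B.\end{cases}$$

*Two points which are not both $\varepsilon$-solutions are ranked according to their values of $\phi$. Furthermore, with $x[s]=\bar x+e^s(x-\bar x)$,*

$$\phi(x[s])\ge\phi(x)+s\qquad(x\in\mathbb R^n,\ s\ge0).\tag{1}$$

*Proof.* The three expressions take values in $(-L,0]$, $(0,L]$, and $(L,\infty)$, respectively. This gives the first assertion.

Each of the functions $F=f-f(\bar x)$, $F=p$, and $F=|\cdot|-1$ is convex at $\bar x$ and nonpositive there. Thus $F(x[s])\ge e^sF(x)$ whenever $x[s]$ is in its domain. Assume that $\phi(x)>-\infty$. Inequality (1) is immediate if $x\notin B$, and also if $x[s]\in B$ and $p(x)>\varepsilon$. If $x[s]\in B$ and $p(x)\le\varepsilon$, then

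$$\phi(x)+s\le\log(f(x[s])-f(\bar x))\le0,$$

and $\phi(x[s])$ either equals the middle term or is positive.

Finally let $x\in B$ and $x[s]\notin B$, and choose $s_1\in[0,s)$ with $|x[s_1]|=2$. Then $\phi(x)+s_1\le\phi(x[s_1])\le L$ and $|x[s]|-1\ge e^{s-s_1}$. This again gives (1). ∎

We now describe the method. Let $c_1$ be a sufficiently large and $c_2$ a sufficiently small positive absolute constant, and put

$$\kappa=\frac1{400L},\qquad D=\frac{48}{\kappa},\qquad \delta=\frac{e^{-D}}{10\sqrt n\,D},$$

$$\rho^2=c_1\log(nL),\qquad \alpha=4n\rho^2,\qquad \eta=\frac{c_2\kappa}{\alpha^2}.$$

The state consists of a vector $\mu$, a nonsingular matrix $A$, and a number $r$. A *trial point* is

$$v=u+\xi,\qquad u=\mu+Az,\qquad \xi=\frac{e^{-S}\tilde z}{10\sqrt n}.$$

Here $z$ and $\tilde z$ are standard normal vectors, $S$ is uniform on $[0,D]$, and the three are independent.

In one *step* we draw a trial point $v$ and an independent copy $v'$. Let $\chi$ be $1$, $0$, or $-1$ according as $v$ is worse than, tied with, or better than $v'$. If the vector $z$ used for $v$ has $|z|^2>\alpha$, reset $\chi$ to $0$. Put

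$$d=|z|^2-n,\qquad M=I+\eta\chi(zz^\top-I),\qquad b=\tfrac12\eta\chi(d-\alpha-1)z,$$

and pass to the state

$$\mu^+=\mu+AM^{-1}b,\qquad A^+=AM^{-1/2},\qquad r^+=r+\eta\chi\alpha d-\tfrac14\eta\alpha\kappa+b^\top M^{-1}b.\tag{2}$$

A *stage* begins by setting $r=n\alpha$. It performs steps until $r$ leaves the interval $(n\alpha/2,2n\alpha)$ or $\lceil8n/(\eta\kappa)\rceil$ steps have been made. It then multiplies $A$ by $(r/(n\alpha)+1/20)^{1/2}$.

A *run* starts from $\mu=0$, $A=2(n\alpha)^{-1/2}I$, and consists of $K=\lceil25\log(8/\delta)\rceil$ stages. The method makes thirty independent runs and returns the best trial point.

**THEOREM 1.** *Let $n\ge2$ and $0<\varepsilon\le1/(2n)$. For every admissible problem the method returns an $\varepsilon$-solution with probability at least $1/2$. It uses*

$$O\big((nL)^3\log^2(nL)\big)$$

*trial points, and the only information it uses about them is their ranking.*

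The proof is deferred to the next section. We first make some remarks.

1. No continuity, constraint qualification, or knowledge of the optimal value is required. Any ball may replace $B$ by a change of scale. If the bounds on $f-f(\bar x)$ and $p$ are $\Lambda$ instead of $1$, one replaces $\varepsilon$ by $\varepsilon/\Lambda$.

2. Repeating the method $j$ times reduces the probability of failure to $2^{-j}$. Since $M$ is a multiple of $I$ plus a matrix of rank at most one, a step costs $O(n^2)$ operations in exact real arithmetic.

3. In the unconstrained case the ranking is unchanged by strictly increasing transformations of $f$. Suppose, for example, that convexity at $\bar x$ is weakened to
$$f(\bar x+\lambda(x-\bar x))-f(\bar x)\le\lambda^\nu(f(x)-f(\bar x))$$
with a known $\nu\in(0,1]$. Applying the theorem to $(f-f(\bar x))^{1/\nu}$ gives the same bound with $L/\nu$ in place of $L$.

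4. The ideas of differentiating a Gaussian average along dilations about $\bar x$, and of using smoothing widths spread over an exponentially long range, come from [9]. The update (2) resembles those of evolution strategies [11] and of the method of Lattimore and György [12] for convex functions.

## 3. Proof of Theorem 1

In the analysis we compare points by $\phi$, so that all $\varepsilon$-solutions are tied. By the proposition this does not alter a run before its first $\varepsilon$-solution is drawn. Call a state *good* if its trial point is an $\varepsilon$-solution with probability greater than $1/20$. We will show that a run is likely to make a step from a good state.

Three lemmas are needed. The first says that a smoothed rank increases along rays from $\bar x$ at an average rate of order $1/L$. For a given state define

$$R(x)=\mathbb E\operatorname{sgn}(\phi(x)-\phi(v')),\qquad \tilde R(x)=\mathbb E\,R(x+\xi).$$

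We have $|R|\le1$, and $\xi$ is a mixture of normal vectors with standard deviations at least $D\delta$. Hence $\tilde R$ is continuously differentiable and

$$|\nabla\tilde R|\le 1/(D\delta).\tag{3}$$

**LEMMA 1.** *The function $\Delta(x)=(x-\bar x)^\top\nabla\tilde R(x)+2/D$ is nonnegative. If the state is not good and $G$ is an event determined by $z$ with $\mathbb P(G)\ge0.95$, then $\mathbb E[1_G\Delta(u)]\ge\kappa$.*

*Proof.* For $s>0$ the laws of $\xi$ and $e^{-s}\xi$ differ by at most $s/D$ in total variation. Since $x[s]+\xi=(x+e^{-s}\xi)[s]$, we obtain

$$\tilde R(x[s])-\tilde R(x)+2s/D\ge\mathbb E\big[R((x+\xi)[s])-R(x+\xi)\big].\tag{4}$$

By (1) the integrand on the right is nonnegative. Dividing by $s$ and letting $s\to0$ shows that $\Delta\ge0$.

Let $\sigma^2=\mathbb E|u|^2$. Since $u$ is Gaussian, $\mathbb E|u|^4\le3\sigma^4$, and the Paley–Zygmund inequality gives $\mathbb P(|u|\ge\sigma/10)\ge0.32$. Each of the events $|u|>10\sigma$ and $|\xi|>1$ has probability at most $0.01$. Thus with probability at least $0.3$,

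$$\sigma/10-2\le|v|-1\le10\sigma .$$

If $\sigma\le40$, this implies that $v$ is an $\varepsilon$-solution or $\phi(v)\in[-L,L+6]$. If $\sigma>40$, it confines $\phi(v)$ to an interval of length $\log200$. In both cases there is an interval $J$ of length $8L$ such that the event $H=G\cap\{\phi(v)\in J\}$ has probability at least $0.3-0.05-0.05=0.2$.

Let $H'$ be the corresponding event for $v'$. When $\phi(x)$ is finite, (1) gives

$$R(x[s])-R(x)\ge\mathbb P\big(\phi(x)\le\phi(v')\le\phi(x)+s\big).$$

Divide $J$ into $\lceil8L/s\rceil$ intervals of length at most $s$. Symmetry and the Cauchy–Schwarz inequality yield

$$\mathbb E\big[1_G(R(v[s])-R(v))\big]\ge\tfrac12\mathbb P\big(H\cap H'\cap\{|\phi(v)-\phi(v')|\le s\}\big)\ge\frac{0.02}{\lceil8L/s\rceil}.$$

Now put $x=u$ in (4), multiply by $1_G/s$, take expectations, and let $s\to0$. By (3), dominated convergence applies on the left. The result is $\mathbb E[1_G\Delta(u)]\ge0.02/(8L)=\kappa$. ∎

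To a state we attach the quadratic function

$$Q(x)=|y|^2-r,\qquad y=A^{-1}(x-\mu).$$

Completing the square shows that (2) amounts to

$$Q^+(x)=Q(x)-\eta\big(\chi\, q_z(y)-\tfrac14\alpha\kappa\big),\tag{5}$$

where

$$q_z(y)=(\alpha+y^\top z)(|z|^2-n-y^\top z)-y^\top z+|y|^2 .$$

The next lemma says that $Q(x)$ does not increase on average when $x$ is near $\bar x$.

**LEMMA 2.** *Suppose that the state is not good, that $|x-\bar x|\le\delta$, and that $y=A^{-1}(x-\mu)$ satisfies $|y|^2\le4n\alpha$. Then*

$$\mathbb E[\chi q_z(y)]\ge\tfrac14\alpha\kappa,\qquad \mathbb E[q_z(y)^2]=O(n\alpha^3),\qquad |\chi q_z(y)|=O(n\alpha^2).$$

*Proof.* Note that $|y|\le\alpha/\rho$. The two factors in the first term of $q_z(y)$ have $L^4$ norms $O(\alpha)$ and $O(\sqrt n+|y|)$. This gives the second assertion. The third follows because $|z|^2\le\alpha$ whenever $\chi\ne0$.

Let $\chi_0=\operatorname{sgn}(\phi(v)-\phi(v'))$ and $V(z)=\mathbb E[\chi_0\mid z]=\tilde R(\mu+Az)$. By (3),

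$$(z-y)^\top\nabla V(z)=(u-x)^\top\nabla\tilde R(u)\ge\Delta(u)-3/D .$$

Put $w(z)=\max\{\alpha+y^\top z,0\}$ and $F(z)=w(z)(z-y)$. This field is locally Lipschitz and of polynomial growth, and almost everywhere

$$z^\top F-\operatorname{div}F=1_{\{w>0\}}\,q_z(y).$$

Gaussian integration by parts therefore gives

$$\mathbb E[\chi_01_{\{w>0\}}q_z(y)]=\mathbb E[F^\top\nabla V]\ge\mathbb E[w\Delta(u)]-\frac3D\mathbb E w .$$

We have $\mathbb Ew\le2\alpha$. The event $G=\{w\ge\alpha/2\}$ has probability at least $1-e^{-\rho^2/8}\ge0.95$. By Lemma 1 the right side is at least $\alpha\kappa/2-6\alpha/D=3\alpha\kappa/8$.

Finally, $\chi=\chi_01_{\{w>0\}}$ unless $w=0$ or $|z|^2>\alpha$. These events have probabilities at most $e^{-\rho^2/2}$ and $2^{n/2}e^{-\alpha/4}\le e^{-\rho^2/2}$. By the Cauchy–Schwarz inequality, replacing $\chi_01_{\{w>0\}}$ by $\chi$ changes the expectation by $O(\alpha n\rho e^{-\rho^2/4})$. This is at most $\alpha\kappa/8$ when $c_1$ is large. ∎

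At the beginning and at the end of a stage consider the ellipsoid $\{x:|A^{-1}(x-\mu)|^2\le n\alpha\}$. Denote these two sets by $\mathcal E$ and $\mathcal E'$. Thus $\mathcal E=\{Q\le0\}$ for the initial $Q$, and $\mathcal E'=\{Q\le n\alpha/20\}$ for the $Q$ reached after the last step.

**LEMMA 3.** (i) *In every stage, $\operatorname{vol}\mathcal E'\le e^{-n/25}\operatorname{vol}\mathcal E$.*

(ii) *Let $x\in\mathcal E$ and $|x-\bar x|\le\delta$. Conditionally on the past, the probability that no step of the stage is made from a good state and $x\notin\mathcal E'$ is at most $e^{-\alpha}$.*

*Proof.* If $\chi\ne0$ then $|z|^2\le\alpha$ and $|d-1|\le\alpha$. Hence in every step

$$\|M-I\|\le\eta\alpha\le\tfrac12,\qquad \operatorname{tr}\big((M-I)^2\big)\le2\eta^2\alpha^2,\qquad b^\top M^{-1}b\le2\eta^2\alpha^3.$$

In particular $|r^+-r|\le1$, so that $r$ remains positive. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we have $\log\det M\ge\eta\chi d-2\eta^2\alpha^2$. The terms $\eta\chi d$ now cancel, and each step changes $r/\alpha+2\log|\det A|$ by at most

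$$-\tfrac14\eta\kappa+4\eta^2\alpha^2\le-\tfrac18\eta\kappa .$$

If the stage ends after $j$ steps with $r=\theta n\alpha$, it follows that

$$2\log\frac{\operatorname{vol}\mathcal E'}{\operatorname{vol}\mathcal E}\le n\Big[1-\theta+\log\Big(\theta+\frac1{20}\Big)\Big]-\frac{j\eta\kappa}8 .$$

The bracket never exceeds $1/20$, and it is less than $-0.09$ if $\theta\le1/2$ or $\theta\ge2$. In the remaining case $j\eta\kappa/8\ge n$. This proves (i).

For (ii), follow $Q(x)$ until the stage ends, the state is good, or $Q(x)>n\alpha/20$. Before that time $|y|^2=r+Q(x)\le4n\alpha$. By (5) and Lemma 2 the stopped process is a supermartingale with nonpositive initial value. Its martingale part has increments $O(\eta n\alpha^2)=O(c_2n)$. The sum of their conditional variances is

$$O\Big(\frac n{\eta\kappa}\,\eta^2n\alpha^3\Big)=O(c_2n^2\alpha).$$

We use Freedman's inequality [13]: a martingale starting at zero, with increments bounded by $\beta$ and total conditional variance at most $\sigma^2$, reaches the level $a>0$ with probability at most $\exp(-a^2/(2\sigma^2+2a\beta))$. For $a=n\alpha/20$ and $c_2$ small, this is at most $e^{-\alpha}$. ∎

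*Proof of Theorem 1.* Since $\log n\le L$ we have $K=O(L)$. A stage has $O(n\alpha^2/\kappa^2)=O(n^3L^2\log^2(nL))$ steps. This gives the stated number of trial points.

Let $U\subset B$ be the ball of radius $\delta$ about $\bar x$, and let $\mathcal E_K$ be the last ellipsoid of a run. The first ellipsoid is $B$, so Lemma 3(i) gives $\operatorname{vol}\mathcal E_K\le\frac14\operatorname{vol}U$. Let $Z$ be the event that no step of the run is made from a good state. By Lemma 3(ii), for each $x\in U$,

$$\mathbb P(Z\cap\{x\notin\mathcal E_K\})\le Ke^{-\alpha}\le\tfrac14 .$$

Averaging over $x\in U$ gives $\frac34\mathbb P(Z)\le\frac14$. Hence with probability at least $2/3$ some step is made from a good state. The first such step draws an $\varepsilon$-solution with conditional probability greater than $1/20$.

Thus a run draws an $\varepsilon$-solution with probability at least $1/30$, and all thirty runs fail with probability less than $1/2$. Since $\varepsilon$-solutions are ranked ahead of all other points, the theorem follows. ∎

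## 4. The Lower Bound

The method of Theorem 1 uses very little information, and one might expect to do much better when the data are differentiable, as they are in [1]. We show that this is not so.

**DEFINITION.** A *method with $T$ queries* chooses points $x_1,\dots,x_T\in B$ and then an output. Each is a measurable function of a random seed and the previous answers. The answer to a query $x$ consists of $f(x)$ and all partial derivatives of $f$, of every order, at $x$.

**THEOREM 2.** *There are absolute constants $c_3,c_4>0$ with the following property. Let $n\ge6$ and $0<\varepsilon\le n^{-c_3}$. Suppose that a method with $T$ queries returns an $\varepsilon$-solution with probability at least $1/2$ for every admissible problem with $p=0$ and $f\in C^\infty(\mathbb R^n)$. Then $T\ge c_4(nL)^3$.*

The idea is that a function convex at $\bar x$ may be multiplied by a different constant on each ray from $\bar x$. Exact values can therefore imitate very noisy ones. We hide $\bar x$ in a narrow valley of dimension about $n/2$. A method has to locate a fixed fraction of the directions of the valley, and each costs about $n^2L^3$ queries. For lower bounds when the noise is part of the oracle, see Shamir [14].

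Suppose that the theorem fails. We count the output as a query and arrange that no query is repeated. We may then assume that $T\le2c_4(nL)^3$. Put $\gamma=\varepsilon^{1/20}$. We choose $c_4$ small and then $c_3$ large, so that $T\gamma$, $(nL)^2\gamma^{1/2}$, and $(\log n)/L$ are as small as needed below. The auxiliary letters of Sections 2 and 3 are now free for other uses.

Let $m=\lfloor(n-1)/2\rfloor\ge2$ and $k=n-1-m\ge3$, and write $x=(a,b,s)\in\mathbb R^m\times\mathbb R^k\times\mathbb R$. Fix a $C^\infty$ function $\psi$, positive on $(0,1)$ and zero elsewhere, with $\int\psi^2=1$. Choose the following parameters independently:

(i) a $k\times m$ matrix $W$ such that the entries of $nW$ are independent with density $\psi^2$;

(ii) a point $\bar a$ uniform on the sphere of radius $1/2$ in $\mathbb R^m$;

(iii) a number $\bar s$ uniform on $[0,1/2]$.

Then $\|W\|\le1/2$, and $\bar x=(\bar a,W\bar a,\bar s)$ has norm less than one. The function

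$$\Phi(x)=|b-Wa|^2+\gamma^6|a-\bar a|^2+(s-\bar s)^2$$

is a positive definite quadratic form in $x-\bar x$, and $\Phi\le22$ on $B$.

Fix a nondecreasing convex $C^\infty$ function $\Theta$ on $[0,\infty)$ which vanishes near zero and satisfies $t-\varepsilon\le\Theta(t)\le t$. Our objectives will have the form $f=\Theta(F/100)$. We may supply the method with the Taylor series of $F$, since this determines that of $f$.

Put $\beta=1/(200nT)$. In the *noisy experiment* the answer to a query $x=(a,b,s)$ is the Taylor series at $x$ of the function $(a',b',s')\mapsto\exp(Y+\Gamma(s'-s))$, where

$$Y=\log\Phi(x)-\zeta,\qquad \Gamma=\frac{2+\xi}{s-\bar s}.\tag{6}$$

Here $2\zeta/L$ has density $\psi^2$ and $\xi$ is uniform on $[-\beta^2,\beta^2]$. Both are drawn afresh and independently for each query. A *hit* is a query with $\Phi(x)\le\gamma^8$.

Almost surely no query has $s=\bar s$, and no two queries are collinear with $\bar x$. Indeed, given the parameters and the seed, the successive pairs $(Y,\Gamma)$ have a joint density. Given the seed and the answers, the queries are fixed and the exceptional parameters form a null set. The claim follows by induction and Fubini's theorem.

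The first lemma shows that smooth admissible problems can imitate this experiment.

**LEMMA 4.** *In the noisy experiment the method scores a hit with probability at least $0.4$.*

*Proof.* Fix parameters for which the preceding claim holds almost surely. Use the coordinates

$$t=s-\bar s,\qquad \theta=(a-\bar a,\ b-W\bar a)/t\in\mathbb R^{n-1}.$$

Then $\log\Phi=\Psi(\theta)+2\log|t|$ with $\Psi$ smooth. Choose $\omega>0$ such that, with probability at least $0.99$, all queries have $|t|\ge\omega$ and their $\theta$ coordinates are at least $\omega$ apart. Such queries have $|t|\le3$ and $|\theta|\le3/\omega$.

Take a grid of small mesh $\ell$ in the $(\theta,t)$ space, with an independent uniformly distributed offset. Retain the cubes $P\subset\mathbb R^{n-1}$ which meet $\{|\theta|\le3/\omega\}$ and the intervals $I$ which meet $\{\omega\le|t|\le3\}$. Let $\theta_P$ and $t_I$ be their centers. The *core* of a cube or interval is the concentric open one of side $(1-2\beta)\ell$.

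Choose smooth cutoffs $\varphi_P$ and $\varphi_I$ with values in $[0,1]$, supported in the interiors and equal to one on the cores, with $|\varphi_I'|\le2/(\beta\ell)$. Let $\zeta_P$ and $\xi_{PI}$ be independent copies of $\zeta$ and $\xi$. Define

$$E_{PI}(t)=(2+\xi_{PI})\frac{t-t_I}{t_I}-2\log\frac t{t_I}\qquad(t\in I),$$

$$\Xi=\sum_P\varphi_P(\theta)\Big[\Psi(\theta_P)-\Psi(\theta)-\zeta_P+\sum_I\varphi_I(t)E_{PI}(t)\Big],\qquad F=\Phi e^{\Xi},$$

with $\Xi=0$ when $t=0$. Since the $\theta$ support is bounded, $F$ is smooth away from $\bar x$.

In the next estimates the implied constants may depend on the quantities already fixed. On $I$ we have

$$|tE_{PI}'|\le\beta^2+O(\ell),\qquad |tE_{PI}|\le\ell(\beta^2+O(\ell)),$$

and on $P$ we have $\Psi(\theta_P)-\Psi(\theta)=O(\ell)$. Thus for small $\ell$,

$$-L/2-1\le\Xi\le1,\qquad |t\,\partial_t\Xi|\le\beta^2+2\beta+O(\ell)\le1 .$$

Since $\theta$ is constant on rays from $\bar x$,

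$$(x-\bar x)^\top\nabla\log F=2+t\,\partial_t\Xi\ge1.$$

It follows that $F(\bar x+\lambda(x-\bar x))\le\lambda F(x)$ for $\lambda\in(0,1)$. Hence $f=\Theta(F/100)$ is convex at $\bar x$. It vanishes near $\bar x$, is of class $C^\infty$, and satisfies $0\le f\le1$ on $B$. So it is admissible. At each of its $\varepsilon$-solutions $F\le200\varepsilon$, and therefore $\Phi\le200e\,\varepsilon^{1/2}\le\gamma^8$. When applied to this random $f$, the method thus scores a hit with probability at least $1/2$.

On the product of the cores of $P$ and $I$,

$$\log F=\Psi(\theta_P)+2\log|t_I|-\zeta_P+(2+\xi_{PI})(t-t_I)/t_I,$$

which is an affine function of $s$ alone. Its value is $\log\Phi-\zeta_P+O(\ell)$, with an error not depending on $\zeta_P$, and its slope is $(2+\xi_{PI})/t_I$. As long as the queries fall in such products with different cubes $P$, the variables $\zeta_P,\xi_{PI}$ are fresh. The conditional law of value and slope then converges in total variation to that of (6), uniformly as $\ell\to0$.

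The noisy experiment is independent of the offset. Hence the probability that one of its queries falls outside the cores of the grid is at most $2n\beta T=0.01$. The two experiments can therefore be coupled so as to agree except with probability $0.02+o(1)$. Taking $\ell$ small and then averaging over the parameters proves the lemma. ∎

From now on we work in the noisy experiment. Write $x_j=(a_j,b_j,s_j)$ and $r_j=b_j-Wa_j$, and call the $j$th query *deep* if $|r_j|\le\gamma^2$. Define subspaces of $\mathbb R^m$ as follows. Let $S_0=\{0\}$. If the $j$th query is deep and $\operatorname{dist}(a_j,S_{j-1})>\gamma$, let $S_j=S_{j-1}+\mathbb Ra_j$. Otherwise let $S_j=S_{j-1}$.

The next lemma is the heart of the proof. As in the van Trees inequality [15], we measure knowledge by Fisher information. We control its growth by Hardy's inequality,

$$\int_{\mathbb R^k}\frac{u(w)^2}{|w-b|^2}\,dw\le\frac4{(k-2)^2}\int_{\mathbb R^k}|\nabla u|^2\,dw\qquad(u\in C_c^\infty(\mathbb R^k),\ k\ge3).$$

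**LEMMA 5.** $\mathbb P(\dim S_T>m/100)\le0.1$.

*Proof.* Condition on the seed, $\bar a$, $\bar s$, and all the variables $\xi$. Then $x_j$ is a function of $Y_1,\dots,Y_{j-1}$. Let $\mathbb E_j$ denote expectation given $Y_1,\dots,Y_j$.

Let $\sigma^2$ be the density of $\zeta$ and $u_0^2$ the prior density of $W$, where $\sigma$ and $u_0$ are the smooth nonnegative functions obtained from $\psi$. After $j$ answers the density of $W$ is proportional to $u_j^2$, where

$$u_j(W)=u_{j-1}(W)\,\sigma\big(\log\Phi(x_j)-Y_j\big).$$

These functions are smooth and compactly supported. Regard $\nabla u_j$ as a $k\times m$ matrix, and define the $m\times m$ matrix

$$J_j=4\int(\nabla u_j)^\top\nabla u_j\,dW\Big/\int u_j^2\,dW .$$

Then $\|J_0\|=O(n^3)$. The number $\iota=4\int(\sigma')^2$ is an absolute constant times $L^{-2}$.

The conditional density of $Y_j$ is $\int u_j^2\big/\int u_{j-1}^2$. Expand $\nabla u_j$ by the product rule and integrate over $Y_j$. The cross terms vanish because $\int\sigma\sigma'=0$. Since $\nabla_W\log\Phi(x_j)=-2r_ja_j^\top/\Phi(x_j)$ and $\Phi(x_j)\ge|r_j|^2$, we obtain

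$$\mathbb E_{j-1}J_j\preceq J_{j-1}+4\iota\,\mathbb E_{j-1}\big[|r_j|^{-2}\big]\,a_ja_j^\top\tag{7}$$

in the semidefinite order. Queries with $a_j=0$ change neither $J_j$ nor $S_j$, and their terms are omitted here and below.

Put $\lambda=4\iota/(k-2)^2$, which lies between two absolute positive multiples of $(nL)^{-2}$. Define recursively

$$G_0=I,\qquad H_j=J_j+G_j,\qquad \tau_j=\frac1{a_j^\top H_{j-1}^{-1}a_j},\qquad G_j=G_{j-1}+\lambda\tau_ja_ja_j^\top .$$

The vector $e=\tau_jH_{j-1}^{-1}a_j$ satisfies $e^\top a_j=1$. Every $W$ is uniquely of the form $W_0+we^\top$ with $W_0a_j=0$. In these linear coordinates $r_j=b_j-w$ and $\nabla_wu_{j-1}=(\nabla u_{j-1})e$. Applying Hardy's inequality in $w$ and integrating over $W_0$ gives

$$\mathbb E_{j-1}\big[|r_j|^{-2}\big]\le\frac{e^\top J_{j-1}e}{(k-2)^2}\le\frac{\tau_j}{(k-2)^2}.\tag{8}$$

By (7) and (8), $\mathbb E_{j-1}H_j\preceq H_{j-1}+2\lambda\tau_ja_ja_j^\top$. The determinant of the right side is $(1+2\lambda)\det H_{j-1}$. Since $\log\det$ is concave and increasing,

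$$\mathbb E\log\det G_T\le\mathbb E\log\det H_T\le O(m\log n)+2\lambda T.\tag{9}$$

By (8) and Markov's inequality, the probability that the $j$th query is deep and $\tau_j<\gamma^{-3}$ is at most $\gamma$. So, except with probability $T\gamma$, all deep queries have $\tau_j\ge\gamma^{-3}$.

Let $d=\dim S_T$. The $d$ vectors adjoined in forming $S_T$ have Gram determinant at least $\gamma^{2d}$. Outside the exceptional event it follows that

$$\det G_T\ge(\lambda\gamma^{-3})^d\gamma^{2d}\ge\gamma^{-d/2}=e^{dL/40},$$

where we used $\lambda\ge\gamma^{1/2}$. Since $\log\det G_T\ge0$, inequality (9) gives

$$\mathbb P(d>m/100)\le T\gamma+O\Big(\frac{\log n}L+\frac T{(nL)^3}\Big)\le0.1 .\qquad∎$$

*Proof of Theorem 2.* It remains to show that a hit is unlikely while $S_T$ is small. This is a subspace argument of the kind familiar from [3].

Let $\Pi_j$ be the orthogonal projection onto $S_j$. Stop the experiment, before the $j$th answer is given, as soon as $|\Pi_j\bar a|\ge1/4$. A hit is deep and has $|a_j-\bar a|\le\gamma$, so that $\operatorname{dist}(\bar a,S_j)\le2\gamma$. Thus a hit forces a stop at or before that query.

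Consider a modified experiment, with the same stopping rule, in which $\Phi(x_j)$ in (6) is replaced by

$$\tilde\Phi_j=|r_j|^2+(s_j-\bar s)^2+\begin{cases}\gamma^6|\Pi_ja_j-\bar a|^2&\text{if the query is deep},\\0&\text{otherwise}.\end{cases}$$

For a query which is not deep, $\Phi(x_j)/\tilde\Phi_j=1+O(\gamma^2)$. For a deep query before the stop, $|a_j-\Pi_ja_j|\le\gamma$ and $|\Pi_ja_j-\bar a|\ge1/4$, so the ratio is $1+O(\gamma)$. Translating $\zeta$ by $O(\gamma)$ changes its law by $O(\gamma)$ in total variation. The laws of the two stopped experiments, taken jointly with the parameters, therefore differ by $O(T\gamma)$.

In the modified experiment condition on all the independent random variables other than $\bar a$. Since $|\bar a|=1/2$, the $j$th answer depends on $\bar a$ only through $\Pi_j\bar a$. Let $e_1,e_2,\dots$ be obtained by orthonormalizing the adjoined vectors. After the experiment ends, complete them to an orthonormal basis by a fixed rule. Each $e_i$ is a function of $e_1^\top\bar a,\dots,e_{i-1}^\top\bar a$. By rotational invariance and induction, $(e_i^\top\bar a)_{i\le m}$ is uniform on the sphere of radius $1/2$. Hence the probability of stopping with $\dim S_j\le m/100$ is at most

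$$\mathbb P\Big(\sum_{i\le m/100}(e_i^\top\bar a)^2\ge\frac1{16}\Big)\le\frac{16}{400}=0.04 .$$

Together with Lemma 5, this shows that a hit in the noisy experiment has probability at most $0.1+0.04+O(T\gamma)<0.4$. This contradicts Lemma 4 and proves the theorem. ∎

The absence of a bound on the derivatives is essential in Theorem 2. Suppose that $p=0$ and $|\nabla f|\le\Lambda$, with $\Lambda\ge1$. At a point which is not an $\varepsilon$-solution, the gradient then defines a cut which retains the ball of radius $\varepsilon/\Lambda$ about $\bar x$. The method of centers of gravity consequently needs only $O(n\log(\Lambda/\varepsilon))$ queries. For convex programs the bound $O(nL)$ requires no such hypothesis, and Theorem 2 shows that this feature is lost when convexity is retained only at the solution.

The two theorems may be summarized as follows. For $n\ge6$ and $\varepsilon\le n^{-c_3}$, the number of evaluations needed to find $\varepsilon$-solutions of admissible problems with probability $1/2$ lies between constant multiples of $(nL)^3$ and $(nL)^3\log^2(nL)$. This holds for measurable data and for smooth data, with or without constraints, and whether a method sees only comparisons or all derivatives. We do not know whether the factor $\log^2(nL)$ can be removed.

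## References

1. M. S. Bazaraa and J. J. Goode, Necessary optimality criteria in mathematical programming in the presence of differentiability, *J. Math. Anal. Appl.* **40** (1972), 609–621.
2. O. L. Mangasarian, "Nonlinear Programming," McGraw–Hill, New York, 1969.
3. A. S. Nemirovski and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.
4. V. Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, *Math. Notes* **59** (1996), 69–74.
5. Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.* **108** (2006), 177–205.
6. O. Hinder, A. Sidford, and N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, *in* "Proceedings of the 33rd Conference on Learning Theory," 2020.
7. I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, preprint, 2025.
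8. J. M. M. Brito, F. Lara, and J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997, 2026.
9. J. C. H. Lee and P. Valiant, Optimizing star-convex functions, *in* "Proceedings of the 57th IEEE Symposium on Foundations of Computer Science," 2016.
10. K. Deb, An efficient constraint handling method for genetic algorithms, *Comput. Methods Appl. Mech. Engrg.* **186** (2000), 311–338.
11. N. Hansen and A. Ostermeier, Completely derandomized self-adaptation in evolution strategies, *Evol. Comput.* **9** (2001), 159–195.
12. T. Lattimore and A. György, A second-order method for stochastic bandit convex optimisation, *in* "Proceedings of the 36th Conference on Learning Theory," 2023.
13. D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.* **3** (1975), 100–118.
14. O. Shamir, On the complexity of bandit and derivative-free stochastic convex optimization, *in* "Proceedings of the 26th Conference on Learning Theory," 2013.
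15. R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995), 59–79.
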